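# Removing what was added: A short proof of invariance for the multidimensional Urnings algorithm

Claude

*Autonomous unpublished manuscript*

The multidimensional Urnings algorithm (Bolsinova, Brinkhuis, Hofman, & Maris, 2022, *Br. J. Math. Stat. Psychol.*, 75, 753) tracks abilities and item difficulties by adding coloured balls to urns and then removing a random set of balls. Its main theorem concerns a learner and an item with fixed parameters and responses that follow the model. It states that the update preserves a product of binomial distributions, conditioned on the quantities that the algorithm conserves. The original proof balances four transition probabilities by means of binomial identities. In this paper we prove the full theorem by symmetry, without computing a transition probability: given the colours of all the balls, the set just added and the set about to be removed have the same distribution. For ratings in the invariant distribution, this observation also yields reversibility and the identity used to evaluate model fit.

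## 1. Introduction

Adaptive learning systems need estimates of ability and difficulty that can be revised after every response. The rating system of Elo (1978) makes such revisions cheap, but it supplies no standard errors. The Urnings system (Bolsinova, Maris, Hofman, van der Maas, & Brinkhuis, 2022; Hofman *et al.*, 2020) addresses this by taking a rating, or 'urning', to be the number of green balls in an urn. Its update includes a Metropolis–Hastings step and has an explicit invariant distribution, from which the uncertainty of the ratings can be assessed.

Bolsinova, Brinkhuis, Hofman, and Maris (2022; henceforth BBHM) extended the system to several abilities with integer weights. They also introduced a different update, in which balls are first added and then removed. Their Theorem 1 gives its invariant distribution. The proof in their Appendix A, which is the only earlier proof known to us, lists the four routes to a given state and expresses the removal probabilities as ratios of products of falling factorials. It then uses two identities for shifted binomial coefficients to combine the routes in pairs.

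There is a general reason why two-step updates preserve distributions. If an auxiliary variable is generated from the state, and the state is then redrawn from its conditional distribution given that variable, its distribution does not change. This is the principle of data augmentation (Tanner & Wong, 1987), and the resulting chain is reversible (Liu, Wong, & Kong, 1994). The closest instances to the present problem are the location chains of Diaconis, Khare, and Saloff-Coste (2008, Sections 2.1 and 2.3.3), in which the auxiliary variable is the state plus independent noise. The principle alone does not prove the theorem of BBHM. One must still show that their removal rule samples from the right conditional distribution, although both the state and the added balls are subject to constraints that link the urns.

In this paper we establish that fact by following individual balls instead of their counts. The ingredients are the urn interpretation of the response model, which is due to the authors of the Urnings system, and the classical symmetry of independently coloured balls. The proof is self-contained and covers any number of dimensions, any urn sizes and any non-negative integer weights that are not all zero. We describe the algorithm, state the theorem and two by-products, and work through a small example.

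## 2. Methods

### 2.1. Multidimensional Urnings algorithm

Consider one learner and one item. The learner has abilities $\theta_1,\dots,\theta_M$. The item has difficulty $\delta$ and non-negative integer weights $w_1,\dots,w_M$, not all zero. We give the item the index $0$ and write

$$w_0=\sum_{m=1}^M w_m,\qquad \pi_0=\frac{e^{\delta}}{1+e^{\delta}},\qquad \pi_m=\frac{e^{\theta_m}}{1+e^{\theta_m}}\quad(1\le m\le M).$$

Thus our index $0$ stands for the index $j$ of BBHM, and $w_0$ is their $W_j$. The log-odds of a correct response ($X=1$) are $\sum_{m=1}^M w_m(\theta_m-\delta)$, or equivalently

$$\Pr(X=1)=\frac{(1-\pi_0)^{w_0}\prod_{m=1}^M\pi_m^{w_m}}{(1-\pi_0)^{w_0}\prod_{m=1}^M\pi_m^{w_m}+\pi_0^{w_0}\prod_{m=1}^M(1-\pi_m)^{w_m}}.\tag{1}$$

For $m=0,\dots,M$, urn $m$ contains $n_m$ balls, of which $R_m$ are green and the rest are red. As in BBHM, the parameters are fixed and $X$ is independent of the current urnings $\mathbf R=(R_0,\dots,R_M)$.

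Call a set of balls a *hand* if it has $w_m$ balls belonging to urn $m$ for each $m=0,\dots,M$. Call a hand *valid* if the learner's balls in it all have one colour and the item's balls all have the other. In these terms the update of BBHM is as follows.

**Step 1.** Add a valid hand to the urns, with the learner's balls green if $X=1$ and red if $X=0$. The numbers of green balls become $\mathbf R^*$, where

$$R_0^*=R_0+w_0(1-X),\qquad R_m^*=R_m+w_mX\quad(1\le m\le M).\tag{2}$$

**Step 2.** Draw a hand uniformly at random from the enlarged urns. If it is valid, remove it; otherwise put it back and draw again. The remaining numbers of green balls are the updated urnings $\mathbf R^{**}$.

A valid hand is always available, since one has just been added. Step 2 therefore ends with probability one, and *the removed hand is uniformly distributed over the valid hands*.

### 2.2. Invariant distribution

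Fix constants $r_{+1},\dots,r_{+M}$, and let $C$ be the set of integer vectors $\mathbf r=(r_0,\dots,r_M)$ such that

$$r_m+\frac{w_m}{w_0}r_0=r_{+m}\quad(1\le m\le M),\qquad w_m\text{ divides }r_m\quad(0\le m\le M).\tag{3}$$

When $w_m=0$, the divisibility condition may be either dropped or read as $r_m=0$. Adding $\mathbf d=(-w_0,w_1,\dots,w_M)$ to $\mathbf r$ affects none of the conditions in equation (3), so

$$\mathbf r\in C\iff\mathbf r+\mathbf d\in C.\tag{4}$$

No other property of $C$ will be used. The following is the main theorem of BBHM; our proof is given in Appendix A.

**Theorem 1.** *Let $X$ follow equation (1), independently of $\mathbf R$. If*

$$\Pr(\mathbf R=\mathbf r)=\frac{\mathbf 1\{\mathbf r\in C\}}{Z}\prod_{m=0}^M\binom{n_m}{r_m}\pi_m^{r_m}(1-\pi_m)^{n_m-r_m},\tag{5}$$

*where $Z>0$ is the normalizing constant, then $\mathbf R^{**}$ has the same distribution as $\mathbf R$.*

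The idea is to shuffle each urn after Step 1 and ask an observer, who sees every colour, which hand was added. Under equation (5), all valid hands turn out to be equally likely. Removing a random valid hand is then the same, in distribution, as removing the added one, and removing the added one restores $\mathbf R$.

### 2.3. Model fit and reversibility

When $\mathbf R^*=\mathbf s$, the numbers of valid hands in which the learner's balls are green and red are, respectively,

$$N_1(\mathbf s)=\binom{n_0+w_0-s_0}{w_0}\prod_{m=1}^M\binom{s_m}{w_m},\qquad N_0(\mathbf s)=\binom{s_0}{w_0}\prod_{m=1}^M\binom{n_m+w_m-s_m}{w_m}.\tag{6}$$

Put $X^*=1$ if the learner's balls removed in Step 2 are green, and $X^*=0$ otherwise. The next theorem is read off from the proof of Theorem 1 (see Appendix B).

**Theorem 2.** *Under the assumptions of Theorem 1, for every $\mathbf s$ with $\Pr(\mathbf R^*=\mathbf s)>0$,*

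$$\Pr(X=1\mid\mathbf R^*=\mathbf s)=\Pr(X^*=1\mid\mathbf R^*=\mathbf s)=\frac{N_1(\mathbf s)}{N_1(\mathbf s)+N_0(\mathbf s)}.\tag{7}$$

*Moreover, $(\mathbf R,\mathbf R^{**})$ and $(\mathbf R^{**},\mathbf R)$ have the same distribution.*

Equation (7) is the model fit identity of BBHM (their Theorem 2), which they obtain by a separate calculation. Multiplying $N_1$ and $N_0$ by $\prod_{m=0}^M w_m!$ gives the two terms in the denominator of their formula. In the version consulted, the signs of $\nu$ in the numerator of their equations (9) and (13) appear to be misprinted: the numerator should equal the first term of the denominator.

## 3. Numerical example

Take $M=2$, $(w_0,w_1,w_2)=(2,1,1)$, $(\pi_0,\pi_1,\pi_2)=(1/2,2/3,1/2)$, three urns of size 2, and $r_{+1}=r_{+2}=1$. Then $\Pr(X=1)=2/3$. Equation (5) gives probability $8/9$ to the state $(0,1,1)$ and $1/9$ to the state $(2,0,0)$.

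The only value of $\mathbf R^*$ that can be reached from both states is $(2,1,1)$. It arises from $(2,0,0)$ and a correct response with probability $2/27$, and from $(0,1,1)$ and an incorrect response with probability $8/27$. Given this value, the response was therefore correct with probability $1/5$.

Counting hands gives the same answer without reference to the parameters. The item's enlarged urn holds two green and two red balls, and each of the learner's enlarged urns holds one green and two red balls. There are five valid hands, and the learner's balls are green in exactly one of them.

## 4. Discussion

In this paper we derived the invariant distribution of the multidimensional Urnings algorithm by looking at one random experiment in two ways, first with the hand fixed and then with the colours fixed. The four-route decomposition, the formula for the removal probability and both binomial identities of the original proof are no longer needed. In particular, the counts in equation (6) play no part in the proof of Theorem 1.

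The argument also explains the design of the algorithm. The unknown parameters govern the colours of the balls, but once the colours are known they carry no information about which valid hand is the new one. This is why Step 2 can undo Step 1 in distribution without using the parameters and without an acceptance step.

Because only equation (4) is used, both theorems hold for every set $C$ with that property and $Z>0$. This includes $C=\mathbb Z^{M+1}$, for which the urnings are independent binomials. Like the original theorem, ours concerns invariance under fixed parameters. It does not address the speed of convergence, changing abilities, or the correction for adaptive item selection.

## Appendix A: Proof of Theorem 1

Put $n_m+w_m$ numbered balls in each urn $m$. Colour all balls independently, those in urn $m$ green with probability $\pi_m$ and red otherwise. Independently of the colours, choose a hand $H$ uniformly at random. Now condition on the event

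$$E=\{H\text{ is valid, and the vector of green counts outside }H\text{ lies in }C\},$$

which has positive probability because $Z>0$.

*Fix the hand.* The colours outside $H$ are independent of those inside, and $E$ places a separate condition on each group. Given $E$, therefore, the green counts outside $H$ have distribution (5) and, independently, the learner's balls in $H$ are green with probability (1). This holds whichever hand $H$ is. We may thus take $\mathbf R$ to be the green counts outside $H$, and $H$ to be the hand added in Step 1.

*Fix the colours instead.* Any two valid hands leave behind green counts that are equal or differ by $\pm\mathbf d$. By equation (4), if one valid hand leaves counts in $C$, then all do. Given $E$ and the colours, $H$ is therefore uniform over the valid hands. So is the hand $H^*$ removed in Step 2.

Hence $(\text{colours},H^*)$ and $(\text{colours},H)$ have the same distribution. Counting the green balls outside the hand gives $\mathbf R^{**}$ for the first pair and $\mathbf R$ for the second. ∎

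## Appendix B: Proof of Theorem 2

Use the construction of Appendix A, conditioned on $E$. Given the colours, $H$ and $H^*$ are uniform over the valid hands, and they are independent because Step 2 makes fresh draws. If the total green counts are $\mathbf s$, each hand therefore has green learner's balls with probability $N_1(\mathbf s)/(N_1(\mathbf s)+N_0(\mathbf s))$. This depends on the colours only through $\mathbf s$, which proves equation (7).

Finally, interchanging $H$ and $H^*$ preserves the joint distribution of the colours and the two hands, and it interchanges $\mathbf R$ and $\mathbf R^{**}$. ∎
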